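# Approximating CHARME models with certifiably stable neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which CHARME (Conditional Heteroscedastic Autoregressive Mixture of Experts) time series are limits of neural-network models whose stationarity is certified by the spectral norms of their weights. We give a necessary and sufficient condition, for every Lipschitz activation and for finite or infinite memory. It rests on a duality theorem, which describes the closure of norm-constrained networks through the quadratic forms that the activation contracts. A non-decreasing activation $\varphi$ loses no expressivity under the constraint exactly when the measure $(\mathrm{Lip}(\varphi)-\varphi')\,ds$ is not doubling. This is the case for ReLU and softplus. For sigmoid, tanh, arctan and softsign the loss is infinite, because the networks obey a smoothness bound of order greater than one at every depth. Finally, we show that the certificate requires, in the worst case, lag weights in $\ell^{2/3}$ rather than $\ell^1$, and we give a modified certificate without this defect.

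## 1. Introduction

Neural networks are a common way to model the trend and the volatility of a time series. The fitted model should be flexible enough to approach the true dynamics, and it should be provably stationary. The first property is usually justified by universal approximation, and the second is enforced by bounding the weights. We study whether both can be had at once, in the setting of Gómez García, Fadili and Chesneau [5].

### 1.1. The CHARME model and its certificate

Let $E=\mathbb R^d$ and $p\in\mathbb N\cup\{\infty\}$. The CHARME($p$) model is
$$
X_t=\sum_{k=1}^K \mathbf 1_{\{R_t=k\}}\big(f_k(X_{t-1},\dots,X_{t-p})+g_k(X_{t-1},\dots,X_{t-p})\,\epsilon_t\big),\qquad t\in\mathbb Z. \tag{1.1}
$$
Here $f_k$ is $E$-valued and $g_k$ is real. The regimes $R_t$ are iid with $\pi_k=\mathbb P(R_0=k)>0$. The innovations $\epsilon_t$ are iid, centered and independent of the regimes, with $m_1=\mathbb E\|\epsilon_0\|<\infty$. Suppose that
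$$
\|f_k(x)-f_k(y)\|\le\sum_i a_i^{(k)}\|x_i-y_i\|,\qquad |g_k(x)-g_k(y)|\le\sum_i b_i^{(k)}\|x_i-y_i\|, \tag{1.2}
$$
and put $A_k=\sum_i a_i^{(k)}$ and $B_k=\sum_i b_i^{(k)}$. By [5, Theorem 3.1], which builds on [4], the model has a stationary, $\tau$-weakly dependent solution when
$$
C(1)=\sum_k\pi_k(A_k+m_1B_k)<1 .
$$

Now let $p<\infty$, and let $F$ be a feedforward network on $E^p$ with activation $\varphi$ and weights $W^{(1)},\dots,W^{(L)}$. Split $W^{(1)}$ into column blocks $W_i^{(1)}$, one for each lag. In [5, Section 6.1 and Remark 6.1], the sum of the lag constants of $F$ is bounded using spectral norms. Counting one factor $\mathrm{Lip}(\varphi)$ per hidden layer, the bound is
$$
\widehat A(F)=\mathrm{Lip}(\varphi)^{L-1}\prod_{l=2}^L\|W^{(l)}\|\ \sum_{i=1}^p\|W^{(1)}_i\|. \tag{1.3}
$$
We call a model with network experts $F_k,G_k$ **certified** if
$$
\sum_k\pi_k\big(\widehat A(F_k)+m_1\widehat A(G_k)\big)<1. \tag{1.4}
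$$

In [5, Section 6.3], a general CHARME($\infty$) model is approximated by network models that are assumed to be stable. This raises the question: *which stable CHARME models are limits of certified ones, when order, width and depth are all free?*

### 1.2. Contributions

We attach to each function $f$ a *price* $\Gamma_\varphi(f)$, the smallest value of (1.3) with which $f$ can be approximated. Theorem 5.1 reduces the question to the prices of the experts. Our main results concern these prices.

- Theorem 3.1 gives a formula for $\Gamma_\varphi(f)$ in which networks no longer appear. It holds for every Lipschitz activation.
- Theorem 3.2 characterizes the activations for which the product of norms in (1.3) costs nothing.
- Theorem 4.1 shows that, with a sigmoidal activation, (1.3) controls more than one derivative, uniformly in width and depth. As a consequence, $X_t=\delta\sin X_{t-1}+\epsilon_t$ with Gaussian noise is not a limit of certified sigmoid models, however small $\delta\neq0$ is.
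- Corollary 3.1 shows that the first-layer factor in (1.3) replaces $\sum_i a_i$ by $(\sum_i a_i^{2/3})^{3/2}$ in the worst case. Theorem 5.2 removes this loss with a mean-square certificate.

Seven activations are listed together in [5, Section 6]. Our results separate ReLU, leaky ReLU and softplus, which lose nothing, from tanh, sigmoid, arctan and softsign. Of the seven, only softplus both loses nothing and has the three derivatives that [5] requires for asymptotic normality.

### 1.3. Relation to prior work

For $p=1$, (1.3) is the usual product bound on the Lipschitz constant. Anil, Lucas and Grosse [1] showed that a spectrally normalized network with a monotone activation and unit gradient norm almost everywhere is affine. That result concerns exact representation. Approximation in the Euclidean norm was left open in [11].

It was settled for scalar residual networks in [9]. Goujon [6] recently proved that spectrally normalized ReLU networks are universal. Murari, Furuya and Schönlieb [10] gave sufficient conditions for vector-valued universality, which cover residual, spline and MaxMin networks. These are the closest results. The ReLU case of Theorem 3.2 is therefore known, and the softplus case follows from it by rescaling. Like [6], we work with a reachability relation between finite configurations. To our knowledge, the description of the closure for an arbitrary activation, the necessary and sufficient condition, and the obstruction for sigmoids are new, as are the results on CHARME models.

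The idea of a function operating on a quadratic form is due to Beurling and Deny [2]. Through Theorem 3.1, universality of ReLU becomes their theorem that all contractions operate once truncation does. The nearest analogue of Theorem 4.1 is the depth-free bound on second-order variation for ReLU networks with $\ell^\infty$ weight constraints [7] (see also [11]). That bound has no counterpart for ReLU with spectral norms. Composition operators on Sobolev spaces of order slightly above one were studied by Bourdaud and Meyer [3]. Here the constant must be exactly $1$, since it is raised to the power of the depth.

### 1.4. Paper organization

Section 2 fixes notation. Sections 3 and 4 study the price for general and for sigmoidal activations. Section 5 applies these results to CHARME models. The proofs are in Section 6.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. For a matrix $W=(W_1\cdots W_p)$ acting on $E^p$, with any number of rows, we write $[W]=\sum_i\|W_i\|$.

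### 2.1. Neural networks and prices

The activation $\varphi$ is Lipschitz and non-constant. Dividing it by $\mathrm{Lip}(\varphi)$ and rescaling $W^{(2)},\dots,W^{(L)}$ changes neither the functions computed nor (1.3). We therefore assume that $\mathrm{Lip}(\varphi)=1$.

A network is a composition $F=S_L\circ\varphi\circ\cdots\circ\varphi\circ S_1$, taken together with its parameters. Here $L\ge1$, $S_l(x)=W^{(l)}x+b^{(l)}$, and $\varphi$ acts on each coordinate. Set
$$
W_F=\Big(\prod_{l\ge2}\|W^{(l)}\|\Big)W^{(1)},\qquad \Pi(F)=\|W_F\|=\prod_{l\ge1}\|W^{(l)}\| .
$$
Then $\widehat A(F)=[W_F]$. The **price** of $f:E^p\to\mathbb R^m$ is
$$
\Gamma_\varphi(f)=\inf\Big\{\liminf_n\widehat A(F_n):\ F_n\text{ networks},\ F_n\to f\text{ pointwise}\Big\}\in[0,\infty].
$$

Networks with bounded $\widehat A$ are equi-Lipschitz, so their pointwise convergence is locally uniform. By a diagonal argument, $\Gamma_\varphi$ is lower semicontinuous under pointwise convergence. It is also positively homogeneous. Freezing some lags at fixed values does not increase it, because frozen inputs can be moved into the bias.

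For a function of infinitely many lags, we put $f^{[q]}(x)=f(x_1,\dots,x_q,0,\dots)$ and $\Gamma_\varphi(f)=\sup_q\Gamma_\varphi(f^{[q]})$.

### 2.2. Quadratic forms

Let $\mathcal Q$ be a non-negative quadratic form on a space of real functions that contains the constants, with $\mathcal Q(1)=0$. Extend it to vector-valued functions by summing over coordinates. If $G$ is the $\mathcal Q$-Gram matrix of the coordinates of $u$, then
$$
\mathcal Q(Wu+b)=\operatorname{tr}(W^\top W G)\le\|W\|^2\mathcal Q(u). \tag{2.1}
$$
We say that $\varphi$ *operates* on $\mathcal Q$ if the space is stable under $u\mapsto\varphi\circ u$ and $\mathcal Q(\varphi\circ u)\le\mathcal Q(u)$. In that case, induction over the layers gives, for every network $F$,
$$
\mathcal Q(F\circ u)\le\mathcal Q(W_Fu). \tag{2.2}
$$

A **$\varphi$-form** is a non-negative form
$$
\mathcal Q(u)=\sum_{1\le i<j\le N}\omega_{ij}(u_i-u_j)^2,\qquad u\in\mathbb R^N,
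$$
on which $\varphi$ operates. The integer $N\ge2$ is arbitrary, and the weights $\omega_{ij}$ may be negative.

### 2.3. Causal solutions

Let $\mathbb B_r$ be the Banach space of processes $U_t=H((R_s,\epsilon_s)_{s\le t})$, with $H$ independent of $t$ and $\|U\|_r=(\mathbb E\|U_0\|^r)^{1/r}<\infty$. The right side of (1.1) defines a map $T$ on $\mathbb B_1$. When $p=\infty$, the experts are evaluated as limits of their truncations, which exist almost surely by (1.2).

By independence, $T$ is $C(1)$-Lipschitz. When $C(1)<1$, *the solution* means its fixed point. If $\widetilde T$ is a $c$-contraction of $\mathbb B_r$ with fixed point $\widetilde X$, then
$$
\|\widetilde X-U\|_r\le\frac{\|\widetilde TU-U\|_r}{1-c},\qquad U\in\mathbb B_r. \tag{2.3}
$$

## 3. The price of a function: General activations

Call a matrix $W$ *admissible* for $f:E^p\to\mathbb R^m$ if
$$
\mathcal Q\big(f(z_1),\dots,f(z_N)\big)\le\mathcal Q(Wz_1,\dots,Wz_N) \tag{3.1}
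$$
for every $\varphi$-form $\mathcal Q$ and all $z_1,\dots,z_N\in E^p$. By (2.2), $W_F$ is admissible for the network $F$. The next theorem says that there is no other restriction on what networks can approximate.

**Theorem 3.1.** *For $p<\infty$ and every $f:E^p\to\mathbb R^m$,*
$$
\Gamma_\varphi(f)=\inf\{[W]:\ W\text{ is admissible for }f\}.
$$
*Moreover, if $W$ is admissible for $f$, there are networks $H_n$ with $\Pi(H_n)\le1$ such that $H_n\circ W\to f$ locally uniformly.*

Using only the two-point form in (3.1) gives a lower bound that does not depend on the activation:
$$
\Gamma_\varphi(f)\ \ge\ \Gamma_0(f):=\inf\{[W]:\ \|f(x)-f(y)\|\le\|W(x-y)\|\text{ for all }x,y\}.
$$
For $p=1$, $\Gamma_0(f)=\mathrm{Lip}(f)$. We extend $\Gamma_0$ to $p=\infty$ by truncation, as before. We call $\varphi$ **lossless** if $\Gamma_\varphi=\Gamma_0$ for all $d,p,m$.

Define
$$
\ell(s,t)=(s-t)^2-(\varphi(s)-\varphi(t))^2\ge0 .
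$$
A measure $\mu$ on $\mathbb R$ is *doubling* if there is a constant $C$ such that $\mu(I)\le C\mu(J)$ for all adjacent intervals $I,J$ of equal length. The zero measure counts as doubling.

**Theorem 3.2.** *The following statements are equivalent:*

1. *$\varphi$ is lossless.*
2. *The function $s\mapsto|s|$ on $\mathbb R$ has price $1$.*
3. *There is no finite $M$ such that*
$$
\ell(s,t)\le M\big(\ell(s,r)+\ell(r,t)\big)\quad\text{for all }r,s,t\in\mathbb R. \tag{3.2}
$$

*If $\varphi$ is non-decreasing, they are also equivalent to:*

4. *The measure $\mu=(1-\varphi'(s))\,ds$ is not doubling.*

**Example 3.1.** For ReLU and leaky ReLU, $\mu$ is non-zero and vanishes on a half-line. For softplus its density is $(1+e^s)^{-1}$, so $\mu([0,n])/\mu([n,2n])\to\infty$. These three activations are lossless.

For tanh, arctan and the normalized sigmoid, the density is comparable to $\min(1,s^2)$. For softsign it is comparable to $\min(1,|s|)$. These measures are doubling, so the four activations are not lossless.

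Even a lossless activation pays for the way (1.3) treats the first layer.

**Corollary 3.1.** *Let $p\le\infty$, and let $a_i\ge0$ be summable. If $\|f(x)-f(y)\|\le\sum_i a_i\|x_i-y_i\|$, then*
$$
\Gamma_0(f)\le\Big(\sum_i a_i^{2/3}\Big)^{3/2},
$$
*with equality for $f(x)=\sum_i a_i\|x_i\|$. In particular, for $p<\infty$, the largest possible value of $\Gamma_0(f)/\sum_i a_i$ is $\sqrt p$.*

## 4. The price of a function: Sigmoidal activations

Theorem 3.2 leaves open the possibility that sigmoids lose only a constant factor. We now rule this out, under the following assumptions.

**(S.1)** $\varphi$ is $C^1$, $\varphi'$ is even, $\varphi'(0)=1$, and $0\le\varphi'<1$ on $(0,\infty)$.

**(S.2)** $\varphi$ is $C^2$ on $(0,\infty)$, and $0\le-s\varphi''(s)\le c_0(1-\varphi'(s))$ there, for some $c_0\ge1$.

For tanh, arctan and softsign, the ratio $-s\varphi''/(1-\varphi')$ equals, respectively,
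$$
\frac{4s}{\sinh 2s},\qquad\frac2{1+s^2},\qquad\frac2{(1+s)(2+s)} .
$$
The normalized sigmoid is $2\tanh(s/2)+2$. All four therefore satisfy (S.1) and (S.2) with $c_0=2$.

For a Lipschitz function $u$ on $[0,1]$, put
$$
V_n(u)=2^n\sum_{j=0}^{2^n-1}\big\|u((j+1)2^{-n})-u(j2^{-n})\big\|^2,\qquad d_0=V_0,\quad d_n=V_n-V_{n-1}.
$$
This $V_n(u)$ is the squared $L^2$ norm of the average of $u'$ over the dyadic intervals of generation $n$. Hence $d_n\ge0$, and $V_n(u)$ increases to $V_\infty(u)=\int_0^1\|u'\|^2$. A Lipschitz bound controls only $\sum_n d_n$.

**Theorem 4.1.** *Assume (S.1) and (S.2). There is $\rho>1$, depending only on $\varphi$, with the following property. If $p<\infty$, $f:E^p\to\mathbb R^m$ has finite price, and $u(t)=f(x+t(y-x))$, then*
$$
\sum_{n\ge0}\rho^n d_n(u)\le\Gamma_\varphi(f)^2\max_i\|x_i-y_i\|^2. \tag{4.1}
$$

Thus (1.3) bounds a dyadic Sobolev norm of order $1+\frac12\log_2\rho$ along every segment, whatever the size of the network.

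**Corollary 4.1.** *Assume (S.1) and (S.2). Then $\Gamma_\varphi(\sin)=\infty$. Moreover, among the $1$-Lipschitz functions on $\mathbb R$, with the topology of locally uniform convergence, those of finite price form a meagre set.*

## 5. Approximating CHARME models with certified networks

### 5.1. The attainable models

We use two assumptions on the model (1.1), where $p\le\infty$.

**(A.1)** The inequalities (1.2) hold and $C(1)<1$.

**(A.2)** The law of $\epsilon_0$ has support $E$, and $\inf|g_k|>0$ for at least one $k$.

We say that the solution $X$ is **attainable** if there are certified models of finite orders whose solutions satisfy $\mathbb E\|X^{(n)}_0-X_0\|\to0$. As in [5, Section 6.3], all the models are driven by the same regimes and innovations.

**Theorem 5.1.** *Under (A.1) and (A.2), $X$ is attainable if and only if*
$$
\sum_{k=1}^K\pi_k\big(\Gamma_\varphi(f_k)+m_1\Gamma_\varphi(g_k)\big)\le1. \tag{5.1}
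$$
*Assumption (A.2) is needed only for necessity.*

In the next two examples, $d=K=1$ and the innovations are standard Gaussian.

**Example 5.1.** Let $X_t=\delta\sin X_{t-1}+\epsilon_t$ with $0<|\delta|<1$. This model is always attainable with ReLU, leaky ReLU or softplus. By Corollary 4.1, it is never attainable with sigmoid, tanh, arctan or softsign.

**Example 5.2.** Consider the absolute-value ARCH($\infty$) model
$$
X_t=\Big(1+\delta\sum_{i\ge1}i^{-\alpha}|X_{t-i}|\Big)\epsilon_t,\qquad \alpha>1,\quad 0<m_1\delta\,\zeta(\alpha)<1,
$$
where $\zeta$ is the Riemann zeta function. By Corollary 3.1, it is attainable with a lossless activation exactly when
$$
\alpha>3/2\qquad\text{and}\qquad m_1\delta\,\zeta(2\alpha/3)^{3/2}\le1 .
$$
For $\alpha\le3/2$, it is not attainable with any activation, however small $\delta$ is.

**Remark 5.1.** A sharper certificate in [5, Section 6.1] uses the exact Lipschitz constant of layers $2,\dots,L$ in place of the product of their norms. That certificate is still at least $\Gamma_0(F)$. The necessity proof of Theorem 5.1 therefore applies to it, with $\Gamma_0=\Gamma_{\mathrm{ReLU}}$ in place of $\Gamma_\varphi$. For a lossless activation, computing the exact constant adds no attainable model.

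### 5.2. A certificate adapted to infinite memory

The obstruction in Example 5.2 can be removed by changing the first-layer factor. For a network $F$ on $E^p$, define the semidefinite program
$$
\widehat S(F)=\min\Big\{\sum_{i=1}^p s_i:\ W_F^\top W_F\preceq\operatorname{diag}(s_1I_d,\dots,s_pI_d)\Big\}.
$$
Suppose that $m_2=\mathbb E\|\epsilon_0\|^2<\infty$. For a network model, put
$$
\widehat C=\sum_k\pi_k\big(\widehat S(F_k)+m_2\widehat S(G_k)\big).
$$

**Theorem 5.2.**

1. *A network model of order $p$ with $\widehat C<1$ has a unique solution $\widetilde X$ in $\mathbb B_2$. Its dependence coefficients satisfy $\tau(r)\le2\|\widetilde X\|_2\,\widehat C^{\,r/(2p)}$.*
2. *Let $\varphi$ be lossless. If a CHARME($\infty$) model satisfies (A.1) and $\sum_k\pi_k(A_k^2+m_2B_k^2)<1$, then its solution is a limit in $\mathbb B_2$ of solutions of network models with $\widehat C<1$.*

The second statement covers every model that satisfies the condition $C(2)<1$ of [5], with no further requirement on the decay of the lag weights.

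**Remark 5.2.** Our positive results are density statements, and we give no bound on the size of the networks. We have also not determined the best $\rho$ in Theorem 4.1.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

*Lower bound on the price.* Let $F_n\to f$ with $[W_{F_n}]\to c<\infty$. Along a subsequence, $W_{F_n}^\top W_{F_n}$ converges to a matrix $W^\top W$. Both $[W]$ and the right side of (3.1) are continuous functions of $W^\top W$, the latter by (2.1). Passing to the limit in (2.2) shows that $W$ is admissible for $f$, and $[W]=c$.

*Upper bound.* Fix $N\ge2$. For configurations $z=(z_1,\dots,z_N)$ and $y=(y_1,\dots,y_N)$ in two Euclidean spaces, write $z\rightsquigarrow y$ if, for every $\eta>0$, some network $H$ with $\Pi(H)\le1$ satisfies $\max_i\|H(z_i)-y_i\|<\eta$. We prove that
$$
\mathcal Q(y)\le\mathcal Q(z)\text{ for all $\varphi$-forms on $N$ points}\quad\Longrightarrow\quad z\rightsquigarrow y. \tag{6.1}
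$$

**Step 1: distance matrices.** Networks with $\Pi\le1$ are $1$-Lipschitz. They are closed under composition, after merging adjacent affine layers. Hence $\rightsquigarrow$ is transitive, and it is preserved under limits of both configurations. It is also preserved when both are dilated by the same factor $t>0$, since $tH(\cdot/t)$ has the same $\Pi$ as $H$.

Congruent configurations are mapped onto each other by affine maps of norm at most one. So the relation depends only on the matrices of squared distances, and we write it for these matrices.

Let $\mathcal D$ be the set of such matrices, inside the space of symmetric $N\times N$ matrices with zero diagonal. The linear isomorphism
$$
D\mapsto\big(\tfrac12(D_{1i}+D_{1j}-D_{ij})\big)_{i,j\ge2}
$$
sends $\mathcal D$ onto the positive semidefinite cone [12]. Thus $\mathcal D$ is a closed convex cone with non-empty interior. The square root of this Gram matrix gives a configuration that depends continuously on $D$. Hence $\rightsquigarrow$ is a closed relation on $\mathcal D$.

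**Step 2: two elementary moves.** Let $a$ be any configuration and let $u\in\mathbb R^N$. We claim that
$$
(a_i,u_i)_i\rightsquigarrow(a_i,\varphi(u_i))_i .
$$
We pass $a$ through the activation by linearizing it, a standard device (see [8]), and we duplicate neurons to keep the norms equal to one.

Since $\mathrm{Lip}(\varphi)=1$, there are points $b$ of differentiability with $|\varphi'(b)|$ arbitrarily close to $1$. Use the two affine layers
$$
(x,s)\mapsto\Big(\underbrace{b\mathbf 1+\tfrac{x}{\sqrt J},\dots,b\mathbf 1+\tfrac{x}{\sqrt J}}_{J\text{ copies}},\,s\Big),\qquad
(h_1,\dots,h_J,s)\mapsto\Big(\tfrac{\operatorname{sgn}\varphi'(b)}{\sqrt J}\sum_{j}(h_j-\varphi(b)\mathbf 1),\,s\Big).
$$
Both have norm one. As $J\to\infty$, the resulting network tends pointwise to $(x,s)\mapsto(|\varphi'(b)|x,\varphi(s))$. This proves the claim.

Put $P_u=((u_i-u_j)^2)_{ij}$ and $L_u=(\ell(u_i,u_j))_{ij}$. If $t>0$ and $D-tP_u\in\mathcal D$, then $D$ is the matrix of a configuration $(a_i,\sqrt t\,u_i)_i$. We can either drop its last coordinate or apply the claim after a dilation. This gives
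$$
D-tP_u\in\mathcal D\quad\Longrightarrow\quad D\rightsquigarrow D-tP_u\ \text{ and }\ D\rightsquigarrow D-tL_u. \tag{6.2}
$$

**Step 3: combining the moves.** Let $\mathcal C$ be the convex cone generated by all the $P_u$ and $L_u$. Take $C=\sum_{j=1}^J t_jM_j\in\mathcal C$, where $t_j>0$ and $M_j\in\{P_{u^j},L_{u^j}\}$. Suppose that $D$ and $D-C$ are interior to $\mathcal D$.

Starting from $D$, subtract $t_1M_1/n,\dots,t_JM_J/n$ in turn, and repeat this cycle $n$ times. Every intermediate matrix is within $O(1/n)$ of the segment $[D,D-C]$, which is a compact subset of the interior of $\mathcal D$. For large $n$, the hypothesis of (6.2) therefore holds at every step. By transitivity, $D\rightsquigarrow D-C$.

**Step 4: duality.** Let $D,D'$ be the matrices of $z,y$ in (6.1). By definition, the dual cone of $\mathcal C$ consists of the weights $\omega$ of the $\varphi$-forms. The bipolar theorem gives $D-D'\in\overline{\mathcal C}$.

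Fix $\Delta$ in the interior of $\mathcal D$ and let $\eta>0$. Both $D+\eta\Delta$ and $D'+\eta\Delta$ are interior. Choose $C\in\mathcal C$ within $\eta$ of $D-D'$, and close enough that $D+\eta\Delta-C$ is interior. Step 3 gives
$$
D+\eta\Delta\rightsquigarrow D+\eta\Delta-C .
$$
Letting $\eta\to0$ and using Step 1 proves (6.1).

**Step 5: conclusion.** Let $W$ be admissible for $f$. The two-point form shows that $f$ is Lipschitz. Take a dense sequence $(z_i)$ in $E^p$. By (6.1), there are networks $H_n$ with $\Pi(H_n)\le1$ and $\|H_n(Wz_i)-f(z_i)\|\le1/n$ for $i\le n$. The networks $F_n=H_n\circ W$ are equi-Lipschitz, so they converge to $f$ locally uniformly. Finally,
$$
W_{F_n}=W_{H_n}W,\qquad\|W_{H_n}\|\le1, \tag{6.3}
$$
and hence $\widehat A(F_n)\le[W]$. ∎

### 6.2. Proof of Theorem 3.2

The implication $(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. Suppose that (3.2) holds. We may take $M>2$. The form
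$$
\mathcal Q(u)=M(u_1-u_2)^2+M(u_2-u_3)^2-(u_1-u_3)^2
$$
is then non-negative, and (3.2) says that $\varphi$ operates on it. We have $\mathcal Q(-1,0,1)=2M-4$ and $\mathcal Q(1,0,1)=2M$. By Theorem 3.1, the price of $|s|$ is at least $\sqrt{M/(M-2)}>1$.

$(3)\Rightarrow(1)$. Take a $\varphi$-form with weights $\omega$, fix $i<j$, and let $\Omega$ be the sum of the absolute values of the weights. For each $n$, choose $r,s,t$ with $\ell(s,t)>n(\ell(s,r)+\ell(r,t))$. Let $u_i=s$ and $u_j=t$, and let all other coordinates equal $r$. Then
$$
0\le\mathcal Q(u)-\mathcal Q(\varphi\circ u)\le(\omega_{ij}+\Omega/n)\,\ell(s,t).
$$
Since $\ell(s,t)>0$ and $n$ is arbitrary, $\omega_{ij}\ge0$. So every $\varphi$-form has non-negative weights. The inequality $\|f(x)-f(y)\|\le\|W(x-y)\|$ then implies (3.1), and Theorem 3.1 gives $\Gamma_\varphi=\Gamma_0$.

$(3)\Leftrightarrow(4)$. Let $\varphi$ be non-decreasing, and let $I$ be the interval between $s$ and $t$. Factoring the difference of squares gives
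$$
|I|\,\mu(I)\le\ell(s,t)\le2|I|\,\mu(I). \tag{6.4}
$$

Suppose that $\mu$ is doubling with constant $C$. Let $J$ be the longer of the two intervals joining $r$ to $s$ and to $t$. Then $|I|\le2|J|$, and $I$ is covered by $J$ and its two adjacent translates. By (6.4),
$$
\ell(s,t)\le4(1+2C)|J|\mu(J)\le4(1+2C)\big(\ell(s,r)+\ell(r,t)\big).
$$

Conversely, suppose that (3.2) holds with $M\ge1$. Let $I,J$ be adjacent intervals with $|J|=|I|/(4M)$. Apply (3.2) to the endpoints of $I\cup J$, with $r$ the common endpoint of $I$ and $J$. By (6.4),
$$
|I|\,\mu(I\cup J)\le2M|I|\,\mu(I)+\tfrac12|I|\,\mu(J).
$$
Hence $\mu(I\cup J)\le4M\mu(I)$. Repeat this extension $n$ times on the same side, where $(1+1/(4M))^n\ge2$. This shows that $\mu$ is doubling with constant $(4M)^n$. ∎

### 6.3. Proof of Corollary 3.1

By truncation, we may assume that $p<\infty$. We may also discard the lags with $a_i=0$. Put $\Sigma=\sum_i a_i^{2/3}$ and $w_i=a_i^{2/3}\Sigma^{1/2}$, so that $\sum_i a_i^2/w_i^2=1$. The Cauchy–Schwarz inequality gives $\|f(x)-f(y)\|\le\|W(x-y)\|$ for $W=\operatorname{diag}(w_iI_d)$, and $[W]=\Sigma^{3/2}$.

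Now let $f(x)=\sum_i a_i\|x_i\|$, let $W$ be any matrix in the definition of $\Gamma_0(f)$, and put $w_i=\|W_i\|>0$. Take $y=0$ and $x_i=\pm t_ie$, where $e$ is a unit vector and $t_i\ge0$. Squaring and averaging over all signs gives
$$
\Big(\sum_i a_it_i\Big)^2\le\sum_i t_i^2w_i^2 .
$$
The choice $t_i=a_i/w_i^2$ yields $\sum_i a_i^2/w_i^2\le1$. By Hölder's inequality,
$$
\Sigma=\sum_i(a_i^2/w_i^2)^{1/3}w_i^{2/3}\le[W]^{2/3}.
$$
Finally, $\Sigma^{3/2}\le\sqrt p\,\sum_i a_i$, with equality when the $a_i$ are equal. ∎

### 6.4. Proof of Theorem 4.1

We construct forms of order greater than one on which $\varphi$ operates. To do so, we complete $\varphi$ to a plane curve $(\varphi,v)$ of unit speed. Bending a function along this curve creates energy at fine scales. We show that discarding the coordinate $v$ removes at least as much.

**Step 1: chords and arcs.** Put $\theta=\arccos\varphi'\in[0,\pi/2]$ and $v(s)=\int_0^s\sin\theta$. Define
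$$
\chi(s,t)=(s-t)^2-(\varphi(s)-\varphi(t))^2-(v(s)-v(t))^2,\qquad
\beta(a,b)=\frac{(a-b)^2}{\sqrt{a^2+b^2}},
$$
with $\beta(0,0)=0$. We claim that, for a constant $c_1$ depending only on $c_0$,
$$
\chi(s,t)\le c_1\,\beta(v(s),v(t))^2. \tag{6.5}
$$

The function $\theta$ is even, and it is positive and non-decreasing on $(0,\infty)$. By (S.2), $s\theta'(s)\le c_0\tan(\theta(s)/2)\le c_0\theta(s)$ for $s>0$. In particular, $\theta(s/2)\ge2^{-c_0}\theta(s)$.

Let $s\ne t$, let $I$ be the interval between them, and put $h=|I|$ and $r=\max(|s|,|t|)$, so that $h\le2r$. Then
$$
v(s)^2+v(t)^2\le2r^2\theta(r)^2,\qquad
|v(s)-v(t)|\ge\frac{2^{-c_0}}{2\pi}\,h\,\theta(r),\qquad
\operatorname{osc}_I\theta\le2c_0\frac hr\,\theta(r).
$$
The first bound follows from $\sin\theta\le\theta(r)$ on $[-r,r]$. For the second, the quarter of $I$ next to an endpoint of modulus $r$ lies in $\{|x|\ge r/2\}$, and $\sin\theta\ge2\theta/\pi$. For the third, if $h\le r/2$, then $|\theta'|\le2c_0\theta(r)/r$ on $I$. If $h>r/2$, use $\operatorname{osc}_I\theta\le\theta(r)$.

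Since $(\varphi',v')=(\cos\theta,\sin\theta)$,
$$
\chi(s,t)=\iint_{I\times I}\big(1-\cos(\theta(x)-\theta(y))\big)\,dx\,dy\le2c_0^2\,\frac{h^4\theta(r)^2}{r^2}.
$$
Combined with the first two bounds, this proves (6.5).

**Step 2: a dyadic Hardy inequality.** For a real Lipschitz function $w$ on $[0,1]$, put
$$
U_n(w)=2^n\sum_{j=0}^{2^n-1}\beta\big(w(j2^{-n}),w((j+1)2^{-n})\big)^2.
$$
We claim that there is an absolute constant $c_2$ such that, for $1\le\rho\le1.05$ and all $N\ge1$,
$$
\sum_{n<N}\rho^nU_n(w)\le c_2\sum_{n<N}\rho^nd_n(w). \tag{6.6}
$$

Let $(a,b)\ne(0,0)$ and $c=(a+b)/2$, and suppose by symmetry that $|a|\le|b|$. Then
$$
a^2+b^2\le2(b^2+c^2),\qquad a^2+b^2=2a^2-4ac+4c^2\le(3+\sqrt5)(a^2+c^2).
$$
Consequently
$$
2\beta(a,c)^2+2\beta(c,b)^2=\frac{(a-b)^4}8\Big(\frac1{a^2+c^2}+\frac1{b^2+c^2}\Big)\le\kappa\,\beta(a,b)^2,\qquad\kappa=\frac{5+\sqrt5}8 .
$$
So, if $\bar w$ is the piecewise linear interpolant of $w$ on the grid of generation $n$, then $U_{n+1}(\bar w)\le\kappa U_n(w)$.

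Let $e_j$ be the values of $w-\bar w$ at the midpoints of that grid. Expanding the squares gives
$$
d_{n+1}(w)=2^{n+2}\sum_je_j^2. \tag{6.7}
$$
The function $\beta$ is homogeneous of degree one and smooth away from the origin, so it has a finite Lipschitz constant $c_\beta$. Each midpoint occurs in two terms of $U_{n+1}$. Minkowski's inequality and (6.7) therefore give
$$
\sqrt{U_{n+1}(w)}\le\sqrt{\kappa U_n(w)}+c_\beta\sqrt{d_{n+1}(w)} .
$$
Since $(x+y)^2\le1.05\,x^2+21y^2$ and $1.05\,\kappa<0.95$,
$$
U_{n+1}(w)\le0.95\,U_n(w)+21c_\beta^2\,d_{n+1}(w).
$$
Also $U_0\le2d_0$. Multiply by $\rho^{n+1}$, sum, and use $0.95\rho\le1-1/400$. This yields (6.6) with $c_2=400\max(2,21c_\beta^2)$.

**Step 3: the forms.** Set $\rho=1+\min\{1/20,\,1/(c_1c_2)\}$. On the Lipschitz functions on $[0,1]$, define
$$
\mathcal H_N(u)=\sum_{n\ge0}\rho^{\min(n,N)}d_n(u)=V_\infty(u)+(\rho-1)\sum_{n<N}\rho^n\big(V_\infty(u)-V_n(u)\big).
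$$
The two expressions agree because $1+(\rho-1)\sum_{n<j}\rho^n=\rho^j$. Each $\mathcal H_N$ is a finite, non-negative quadratic form that vanishes on constants.

Let $u$ be real and Lipschitz, and put $w=v\circ u$. The chain rule and (6.5) give
$$
V_\infty(\varphi\circ u)+V_\infty(w)=V_\infty(u),\qquad V_n(u)-V_n(\varphi\circ u)-V_n(w)\le c_1U_n(w).
$$
Using the second expression for $\mathcal H_N$, and then (6.6), we obtain
$$
\mathcal H_N(\varphi\circ u)+\mathcal H_N(w)\le\mathcal H_N(u)+(\rho-1)c_1\sum_{n<N}\rho^nU_n(w)\le\mathcal H_N(u)+\mathcal H_N(w).
$$
Hence $\varphi$ operates on $\mathcal H_N$.

**Step 4: conclusion.** Apply (2.2) to $\mathcal H_N$ and to the segment $z(t)=x+t(y-x)$. For every network $F$,
$$
\sum_{n\le N}\rho^nd_n(F\circ z)\le\mathcal H_N(W_Fz)=\|W_F(y-x)\|^2\le\widehat A(F)^2\max_i\|x_i-y_i\|^2 .
$$
The left side involves finitely many values of $F$, so the inequality passes to pointwise limits. Taking the infimum over approximating sequences and letting $N\to\infty$ proves (4.1). ∎

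### 6.5. Proof of Corollary 4.1

Take $f=\sin$, $x=\pi/2$ and $y=x+2^n\pi$, with $n\ge1$. Then $V_{n-1}(u)=0$ and $V_n(u)=4^{n+1}$. If the price were finite, (4.1) would give $\Gamma_\varphi(\sin)^2\ge4\rho^n/\pi^2$ for all $n$, which is impossible.

Each set $\{\Gamma_\varphi\le M\}$ is closed, by lower semicontinuity. Given a $1$-Lipschitz function $f$ and $\eta\in(0,1)$, consider the $1$-Lipschitz functions
$$
f_n=(1-\eta)f+\eta\operatorname{dist}(\cdot,2^{1-n}\mathbb Z).
$$
By (6.7), $\sqrt{d_n}$ is a seminorm. On $[0,1]$ it equals $1$ for the distance function, and it tends to $0$ for $f$. Hence $d_n(f_n)\to\eta^2$, and (4.1) forces $\Gamma_\varphi(f_n)\to\infty$. Since $f_n\to(1-\eta)f$ and $\eta$ is arbitrary, $\{\Gamma_\varphi\le M\}$ has empty interior. ∎

### 6.6. Proof of Theorem 5.1

We regard all experts as functions of infinitely many lags. This does not change their prices.

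*Sufficiency.* For $0<r<1$ and $q\in\mathbb N$, let $T_{r,q}$ be the map of the model with experts $rf_k^{[q]}$ and $rg_k^{[q]}$. It is a $C(1)$-contraction, and (1.2) shows that $T_{r,q}X\to X$ in $\mathbb B_1$ as $r\to1$ and $q\to\infty$. By (2.3), its solution $X^{r,q}$ tends to $X$. It is therefore enough to attain each $X^{r,q}$.

For this model, the left side of (5.1) is at most $r$. Choose networks that converge pointwise to its experts, with the left side of (1.4) at most $(1+r)/2$. Their maps $T_n$ are $(1+r)/2$-contractions. The networks are equi-Lipschitz and bounded at $0$, so dominated convergence gives $T_nX^{r,q}\to X^{r,q}$ in $\mathbb B_1$. A second use of (2.3) concludes.

*Necessity.* Consider certified models with experts $F_{k,n},G_{k,n}$, maps $T_n$ and solutions $X^{(n)}\to X$. Since $T_n$ is $1$-Lipschitz,
$$
\|T_nX-X\|_1\le2\|X^{(n)}-X\|_1\to0 .
$$
With $Y=(X_{-1},X_{-2},\dots)$, this implies, for every $k$,
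$$
\mathbb E\big\|(F_{k,n}-f_k)(Y)+(G_{k,n}-g_k)(Y)\,\epsilon_0\big\|\to0 .
$$
The innovation $\epsilon_0$ is centered and independent of $Y$. Conditioning on $Y$ shows that $F_{k,n}(Y)\to f_k(Y)$ in $L^1$. Since $m_1>0$, we then have $G_{k,n}(Y)\to g_k(Y)$ in $L^1$ as well.

Fix $k$ and let $c=\liminf_n\widehat A(F_{k,n})$. Pass to a subsequence along which this limit is attained and $F_{k,n}(Y)\to f_k(Y)$ almost surely. Fix $q$, take $j\ge q$, and put $Z=(X_{-i})_{i>j}$.

Conditionally on $Z$, the vector $(X_{-1},\dots,X_{-j})$ has support $E^j$. Indeed, with positive probability, the regimes at these $j$ times all equal the regime singled out in (A.2). On that event, the vector is a continuous surjective function of $(\epsilon_{-1},\dots,\epsilon_{-j})$.

For almost every value $z$ of $Z$, it follows that $F_{k,n}(\cdot,z)\to f_k(\cdot,z)$ on a dense subset of $E^j$. By equicontinuity, the convergence holds everywhere. Freezing lags $q+1,\dots,j$ at zero, we find that the function
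$$
(x_1,\dots,x_q)\mapsto f_k(x_1,\dots,x_q,0,\dots,0,z)
$$
has price at most $c$. Among these $z$, we can choose one with
$$
\sum_{i>j}a_i^{(k)}\|z_i\|\le\|X\|_1\sum_{i>j}a_i^{(k)},
$$
because the right side is the mean of the left side. As $j\to\infty$, the frozen functions then converge to $f_k^{[q]}$. By lower semicontinuity, $\Gamma_\varphi(f_k^{[q]})\le c$.

Thus $\Gamma_\varphi(f_k)\le\liminf_n\widehat A(F_{k,n})$, and the same argument applies to $g_k$. Summing over $k$ and using (1.4) gives (5.1). ∎

### 6.7. Proof of Theorem 5.2

(1) By (2.2) for the two-point form, a network $F$ satisfies
$$
\|F(x)-F(y)\|^2\le\sum_i s_i\|x_i-y_i\|^2,\qquad\sum_i s_i=\widehat S(F).
$$
Let $\widetilde T$ be the map of the model, and let $U,U'$ be square-integrable processes whose values before time $t$ are independent of $(R_t,\epsilon_t)$. The cross term between trend and volatility has mean zero, so
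$$
\mathbb E\|(\widetilde TU)_t-(\widetilde TU')_t\|^2\le\widehat C\max_{1\le i\le p}\mathbb E\|U_{t-i}-U'_{t-i}\|^2. \tag{6.8}
$$
Thus $\widetilde T$ is a $\widehat C^{1/2}$-contraction of $\mathbb B_2$, and it has a unique fixed point $\widetilde X$.

Let $X^*$ be obtained from $\widetilde X$ by replacing $(R_s,\epsilon_s)_{s\le0}$ with an independent copy. It has the law of $\widetilde X$ and is independent of $(\widetilde X_s)_{s\le0}$. Iterating (6.8) gives
$$
\mathbb E\|\widetilde X_t-X_t^*\|^2\le4\|\widetilde X\|_2^2\,\widehat C^{\,t/p},\qquad t\ge1 .
$$
The coupling inequality $\tau(r)\le\sup_{t\ge r}\mathbb E\|\widetilde X_t-X_t^*\|$ (see [5, Section 2.1]) gives the stated bound.

(2) Put $c=\sum_k\pi_k(A_k^2+m_2B_k^2)<1$. By the Cauchy–Schwarz inequality,
$$
\|f_k(x)-f_k(y)\|^2\le\sum_iA_ka_i^{(k)}\|x_i-y_i\|^2, \tag{6.9}
$$
and likewise for $g_k$. As in (1), $T$ is a $\sqrt c$-contraction of $\mathbb B_2$. By uniqueness in $\mathbb B_1$, its fixed point is $X$.

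Since $\varphi$ is lossless, all $\varphi$-forms have non-negative weights, by Section 6.2. Hence (6.9) shows that
$$
W=\operatorname{diag}\big((A_ka_i^{(k)})^{1/2}I_d\big)_{i\le q}
$$
is admissible for $f_k^{[q]}$. Theorem 3.1 provides networks $F_n\to f_k^{[q]}$, and (6.3) gives $W_{F_n}^\top W_{F_n}\preceq W^\top W$. Therefore $\widehat S(F_n)\le A_k^2$.

Treating the $g_k$ in the same way, we obtain network models with $\widehat C\le c$. Let $T_{q,n}$ be their maps. By dominated convergence and (6.9),
$$
\lim_{q\to\infty}\limsup_{n\to\infty}\|T_{q,n}X-X\|_2=0 .
$$
Inequality (2.3), with contraction constant $\sqrt c$, completes the proof. ∎
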